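# Optimal memory of digital herders in a voting model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the voting model of Hisakado and Mori, in which $T$ voters choose in turn between a correct and a wrong candidate. With probability $p$ a voter is a digital herder, who follows the majority of the last $r$ votes. The other voters are independent and are correct with a fixed probability $q$, where $1/2<q<1$. We ask which $p$ and $r$, constant in time but chosen for the given $q$ and $T$, minimize the expected fraction of wrong votes. As $T\to\infty$, we determine the minimum over $p$ up to a factor $1+o(1)$, uniformly in $1\le r\le\infty$. With $L=\log\frac{q}{1-q}$, the best memory is $r=2\sqrt{(\log T)/L}+O(1)$. The least error is asymptotic to $\exp(-\sqrt{L\log T})$ times an explicit bounded factor that oscillates with $T$. Finally, we show that a common memory length is not optimal for large $T$. With a vanishing fraction of herders who have a second, longer memory, the error can be made at most $\exp\big(-(1-o(1))\sqrt{\tfrac12\log T\log\log T}\big)$.

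## 1 Introduction

People who copy others profit from information that they do not have, but they can also preserve a mistake for a long time. Information cascades [1] and the forecasting game of Curty and Marsili [2] are standard examples. It is also known that a population may learn better when its members communicate less [3].

Hisakado and Mori [4] studied these effects in a sequential vote of independents and digital herders. When the herders see all earlier votes, a wrong cascade can last forever if their fraction $p$ exceeds $p_c=1-1/(2q)$. The numerical part of [4], with $q=0.6$ and $10^4$ voters, contains a further observation. The percentage of correct votes, maximized over $p$, was highest when the herders saw only $r=21$ votes.

Later work explains why a finite memory can help. In [5] the same authors pointed out that for finite $r$ the votes hop between a good and a bad equilibrium, so the transition predicted in [4] for $3\le r<\infty$ is absent. They estimated the hopping rates and their ratio for $p$ near $1$ (see also [6]). They also noted a trade-off between time and accuracy, and proposed letting $r$ grow logarithmically in time. Pinsky found the exact stationary distribution of a class of chains that includes this one [7], and the exponential order of the hopping times for fixed step distributions [8]. The idea of gaining accuracy by making transitions rare goes back to Hellman and Cover [9]. For Bayesian voters who see the whole history, Peres, Rácz, Sly and Stuhl [10] optimized a time-dependent fraction of independents.

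To our knowledge, the optimization behind the number 21 has not been carried out. How many votes should the herders see, and how accurate can $T$ voters then be? The optimum lies where $p\to1$, $r\to\infty$ and $T\to\infty$ together, so it requires estimates that are uniform in all three parameters.

Fix $1/2<q<1$ and put $\rho=(1-q)/q$, $L=\log(1/\rho)$ and $m=\lceil r/2\rceil$. Let $\varepsilon_T(p,r)$ be the expected fraction of wrong votes. We prove that, uniformly in $1\le r\le\infty$ as $T\to\infty$,

$$
\min_p\varepsilon_T(p,r)\sim F_T(r)\equiv\frac{\rho^m}{1+\rho^m}+\frac{\rho}{2}\left(1-\sqrt{1-T^{-1/(m+1)}}\right). \tag{1}
$$

The first term is the equilibrium error of the herders for $p$ near $1$, as estimated in [5]. It decreases with $r$. The second term is the error made by the independents who are needed to end a wrong cascade in time. It increases with $r$. The two balance at $r=2\sqrt{(\log T)/L}+O(1)$, where the error has order $\exp(-\sqrt{L\log T})$. We also prove that two memory lengths improve this exponent by an unbounded factor.

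Section 2 defines the model. Sections 3 and 4 treat the solvable cases $r=\infty$ and $T=\infty$. Section 5 bounds the relaxation to equilibrium. In section 6 we prove (1) and find the optimal $p$ and $r$. Section 7 treats two kinds of herders, and section 8 concludes. Two combinatorial calculations are placed in the appendices.

## 2 Model

Voters $t=1,2,\dots$ vote in turn. We write $X_t=1$ for a vote for the correct candidate and $X_t=0$ for a vote for the wrong one. Each voter is a herder with probability $p\in[0,1]$, and is otherwise an independent, who votes $1$ with probability $q$. A herder follows the majority of the last $\min(r,t-1)$ votes, which we call the window, and tosses a fair coin at a tie. Throughout, $q\in(1/2,1)$ is fixed.

The probability of the vote $1$ after a wrong majority, a correct majority and a tie is, respectively,

$$
a=(1-p)q,\qquad b=a+p=1-\rho a,\qquad c=\frac{a+b}{2}. \tag{2}
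$$

We often use $a\in[0,q]$ as the parameter in place of $p$. Note that $b>1/2$ and $c\ge1/2$. We put $\theta(x)=4x(1-x)$.

Let $h_t\in\{0,\frac12,1\}$ be the probability, given the past, that a herder at time $t$ votes $0$. For a full window, $h_t=1$ exactly when the window has at most $m-1$ ones. We construct the votes from independent uniform variables $U_t$ on $(0,1)$:

$$
X_t=\mathbf 1\{U_t\le b-ph_t\}\ \ge\ \xi_t\equiv\mathbf 1\{U_t\le a\}. \tag{3}
$$

This construction is monotone. If two copies use the same $U_t$ and the window of one dominates that of the other in every position, the domination persists.

The expected fraction of wrong votes is

$$
\varepsilon_T(p,r)=\rho a+p\,\bar h_T,\qquad \bar h_T=\frac1T\sum_{t=1}^T Eh_t . \tag{4}
$$

It is a polynomial in $p$ and does not depend on $r$ for $r\ge T$. Hence all the minima below exist.

## 3 Exact solutions for $r=\infty$

This case was solved in [4]. We rederive the part that we need, together with one inequality.

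Let $a<1/2$, and let $S_t$ be the number of ones minus the number of zeros after $t$ votes. The walk $S_t$ steps up with probability $a$, $c$ or $b$ when it is negative, zero or positive. By the gambler's ruin formula, it leaves zero forever downwards or upwards with probability

$$
\gamma_-=\frac{(1-c)(1-2a)}{1-a}\ge\frac{1-2a}{2},\qquad \gamma_+=\frac{c(2b-1)}{b} \tag{5}
$$

at each visit. Their sum is $p(1+p)/\{2b(1-a)\}$. The probability of a permanent wrong cascade is therefore

$$
\alpha=\frac{\gamma_-}{\gamma_-+\gamma_+}=\frac{2b(1-c)(1-2a)}{p(1+p)} .
$$

Substituting (2), we obtain

$$
\rho a+p\alpha-\frac\rho2=\frac{(1-2a)(1-\rho)\{2-(2+\rho)a+2\rho a^2\}}{2(1+p)}>0. \tag{6}
$$

Thus above $p_c$ the limiting error exceeds $\rho/2$.

Let $A_k$ be the event that $S_t<0$ for all $t\ge k$. Then $P(A_1)=\gamma_-$ and $P(A_k)\uparrow\alpha$. Moreover,

$$
P(A_k)=\sum_{j=1}^kP(S_k=-j)\Big\{1-\Big(\frac a{1-a}\Big)^j\Big\}
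$$

is continuous in $a$.

## 4 Exact solutions for $T=\infty$

Let $r<\infty$ and $a>0$. The window is an irreducible Markov chain on $\{0,1\}^r$. Let $f(k)\in\{a,c,b\}$ be the probability of the vote $1$ when the window has $k$ ones. By Pinsky's result [7, Proposition 1], the stationary distribution $\pi$ gives a word with $k$ ones a probability proportional to

$$
w(k)=\prod_{0\le j<k}f(j)\prod_{k<j\le r}(1-f(j)). \tag{7}
$$

This can be checked directly. The two predecessors of a word have $j$ and $j+1$ ones for some $j$, and the stationarity equation reduces to $w(j)f(j)=w(j+1)(1-f(j+1))$.

Let $H$ be the stationary mean of $h_t$, and put

$$
H_m=\frac{\rho^m}{1+\rho^m}\le1-q,\qquad \lambda=\frac{\theta(b)}{\theta(a)}=\frac{\rho b}{1-a}.
$$

For both odd and even $r$, we obtain from (7) (see Appendix A)

$$
H_m\le H\le H_m(1-a)^{-m-1}, \tag{8}
$$

$$
\lambda^m/5\le H\le4\lambda^m\qquad\text{if } a\le1/2, \tag{9}
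$$

$$
\pi(11\cdots1)\ge(1-H)\,b^r. \tag{10}
$$

In (9) we have $\lambda\le\rho(2-\rho)<1$.

By (8), the stationary error is at least $H_m$, and it tends to $H_m$ as $p\to1$. With unlimited time it would be best to take $p$ near $1$ and $r$ large. The obstacle is the time needed to reach the stationary state.

## 5 Relaxation to equilibrium

We need three estimates for finite $T$.

**(1) Upper bound on the relaxation time**

Let $r<\infty$ and $a>0$. For every $n\ge1$,

$$
|\bar h_n-H|\le\frac{\tau}{n},\qquad \tau=130\,m^{5/2}\,\theta(a)^{-m}. \tag{11}
$$

The same bound holds if the votes start from any prescribed window of length $r$. We prove this by coupling in Appendix B.

**(2) Survival of a wrong cascade**

Let $a<1/2$, $1\le k\le r$ and $t>k$. We claim that

$$
Eh_t\ge P(A_k)-t\,\theta(a)^m\Big(\frac{1-a}{a}\Big)^{k-1}. \tag{12}
$$

The last term is read as $0$ when $r=\infty$. When $a=0$ we use only $k=1$, and the last term is again $0$.

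To prove (12), run the models with memory $r$ and $\infty$ on the same $U_t$. They agree up to time $r$, which settles the case $t\le r$. On $A_k$, the infinite-memory votes equal $\xi_s$ for $s>k$, and the first $k$ votes contain at most $k-1$ ones. Suppose also that any $r$ consecutive terms of $\xi_1,\dots,\xi_{t-1}$ contain at most $m-k$ ones. Then any $r$ consecutive infinite-memory votes before time $t$ contain at most $m-1$ ones. By induction the two models agree up to time $t$, and $h_t=1$. With $z=(1-a)/a$, the supposition fails with probability at most

$$
t\,P\big(\mathrm{Bin}(2m,a)\ge m-k+1\big)\le t\,z^{-(m-k+1)}(1-a+az)^{2m}=t\,z^{k-1}\theta(a)^m .
$$

This proves (12).

We draw two consequences. First take $k=1$. Then $Eh_t\ge\gamma_-/2$ for $t=1$ and for all $t\le\gamma_-\theta(a)^{-m}/2$. At least $\min\{T,\gamma_-\theta(a)^{-m}/4\}$ of these times are at most $T$. By (5),

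$$
\bar h_T\ge\frac{(1-2a)^2}{32}\min\Big\{1,\frac1{T\theta(a)^m}\Big\}. \tag{13}
$$

Second, along any sequence with $T\to\infty$ and $m\to\infty$ (we allow $m=\infty$),

$$
\limsup a<\tfrac12\ \text{ and }\ T\theta(a)^m\to0\quad\Longrightarrow\quad\liminf\varepsilon_T\ge\rho/2. \tag{14}
$$

Indeed, we may assume that $a\to a_0<1/2$. If $a_0=0$, then (12) with $k=1$ gives $\liminf\varepsilon_T\ge1/2$. If $a_0>0$, we use (12) with $k$ fixed and then let $k\to\infty$. This gives $\liminf\bar h_T\ge\alpha(a_0)$, and (6) applies.

**(3) Comparison with equilibrium when independents are rare**

There is a constant $\kappa=\kappa(q)>0$ such that, for $r<\infty$,

$$
ma\le\kappa\quad\Longrightarrow\quad\bar h_T\ge(1-r/T)\,H_m. \tag{15}
$$

For $a=0$ this holds because $\bar h_T=1/2$. Let $a>0$. The first $r$ votes are all $0$ with probability $(1-c)(1-a)^{r-1}\ge\frac12-ma$. By (8) and (10), a stationary window differs from $11\cdots1$ with probability at most

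$$
H+2ma\le\frac{1-q}{1-2ma}+2ma .
$$

Since $1-q<1/2$, this is less than $\frac12-ma$ when $ma$ is small. We can then couple the first $r$ votes with a stationary window so that the former are all $0$ whenever the latter is not all $1$. In this coupling the stationary window always dominates. Monotonicity gives $Eh_t\ge H\ge H_m$ for all $t>r$, which proves (15).

## 6 Maximum percentage of correct answers

Define $\theta_*$ and $a_*\in(0,1/2]$ by

$$
\theta_*=\theta(a_*)=T^{-1/(m+1)}. \tag{16}
$$

Then $F_T(r)=H_m+\rho a_*$ and $\theta_*/4\le a_*\le\theta_*/2$. For $r=\infty$ we have $H_m=0$ and $a_*=1/2$.

**Theorem 1.** *For fixed $1/2<q<1$,*

$$
\lim_{T\to\infty}\ \sup_{1\le r\le\infty}\left|\frac{\min_{0\le p\le1}\varepsilon_T(p,r)}{F_T(r)}-1\right|=0 .
$$

*Proof.* Consider any sequence of pairs $(T,r)$ with $T\to\infty$. We must find $p$ with $\varepsilon_T\le(1+o(1))F_T$, and show that $\varepsilon_T\ge(1-o(1))F_T$ for every choice of $p$. We may pass to subsequences, so the three cases below are exhaustive. Let $\eta>0$ be an arbitrarily small constant.

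We use two elementary facts. For finite $m$, (16) gives

$$
\frac1{T\theta(a)^m}=\theta_*\Big(\frac{\theta_*}{\theta(a)}\Big)^m. \tag{17}
$$

Since $a_*\le1/2$, we also have

$$
a\le(1-\eta)a_*\quad\Longrightarrow\quad\theta(a)\le(1-\eta)\Big(1+\frac{\eta a_*}{1-a_*}\Big)\theta_*\le(1-\eta^2)\theta_*. \tag{18}
$$

**(1) $m$ is a finite constant**

Here $F_T\to H_m$. For the upper bound take $a=1/\log T$. Then (8) and (11) give $\varepsilon_T\to H_m$.

For the lower bound, we have $\bar h_T\ge H_m-o(1)$ for every choice of $a$. This follows from (15) if $ma\le\kappa$. Otherwise $\theta(a)$ is bounded away from $0$, and it follows from (8) and (11). Since $1-q\ge H_m$,

$$
\varepsilon_T=(1-p)(1-q)+p\bar h_T\ge H_m-o(1).
$$

**(2) $m\to\infty$ and $m^2=O(\log T)$**

Now $H_m$ and $a_*$ both decay at least exponentially in $m$, so $mF_T\to0$.

For the upper bound take $a=(1+\eta)a_*$. Then $ma\to0$, and $H\sim H_m$ by (8). Since $\theta(a)/\theta_*\to1+\eta$, (17) gives $\tau/T=o(a_*)$. By (11), $\varepsilon_T\le(1+\eta+o(1))F_T$.

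For the lower bound we may assume $\varepsilon_T\le2F_T$. Then $\rho a\le2F_T$, so $ma\to0$ and $p\to1$. From (15),

$$
\varepsilon_T\ge\rho a+(1-o(1))H_m. \tag{19}
$$

If $a\ge(1-\eta)a_*$, the right side is at least $(1-\eta-o(1))F_T$. If $a<(1-\eta)a_*$, then (13), (17) and (18) give

$$
\varepsilon_T/a_*\to\infty. \tag{20}
$$

Together, (19) and (20) yield $F_T=H_m+\rho a_*\le(1+o(1))\varepsilon_T$.

**(3) $m^2/\log T\to\infty$, or $m=\infty$**

For finite $m$ we have $\theta_*=e^{-o(m)}$, so any quantity that decays exponentially in $m$ is $o(a_*)$. In particular, $F_T\sim\rho a_*$. We may assume that $a_*$ converges to some $\bar a\in[0,1/2]$.

For the upper bound, suppose first that $\bar a<1/2$. Take $a=(1+\eta)a_*$, with $(1+\eta)\bar a<1/2$. The ratio $\theta(a)/\theta_*$ has a limit greater than $1$, so $\tau/T=o(a_*)$ by (17). Also $H=o(a_*)$ by (9). Hence $\varepsilon_T\le(1+\eta+o(1))F_T$.

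If $\bar a=1/2$, take $a=1/2+\eta<q$. By (3),

$$
Eh_t\le P\big(\mathrm{Bin}(n,a)\le n/2\big),\qquad n=\min(r,t-1).
$$

Thus $\bar h_T\to0$, and $\varepsilon_T\le(1+2\eta+o(1))F_T$.

For the lower bound, the inequality $\varepsilon_T\ge\rho a$ suffices when $a\ge(1-\eta)a_*$. Otherwise $a\le(1-\eta)/2$, and $T\theta(a)^m\le(1-\eta^2)^m/\theta_*\to0$. Then (14) gives $\varepsilon_T\ge\rho/2-o(1)$, while $F_T\le\rho/2+o(1)$. ∎

The theorem describes the whole dependence on the memory. The least error tends to zero if and only if $r\to\infty$ and $r=o(\log T)$. If $r/\log T\to s\in(0,\infty)$, it tends to $\frac\rho2\big(1-\sqrt{1-e^{-2/s}}\big)$. The memories $2m-1$ and $2m$ have asymptotically the same least error, in agreement with the near coincidence seen in [4].

Next we optimize over $r$. Put

$$
\mu=\sqrt{\frac{\log T}{L}}+\frac{\log2}{L},
$$

and let $\|\mu\|$ be the distance from $\mu$ to the nearest integer.

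**Theorem 2.** *For fixed $1/2<q<1$, as $T\to\infty$,*

$$
\min_{p,r}\varepsilon_T(p,r)\sim\cosh\big(L\|\mu\|\big)\,e^{-\sqrt{L\log T}}. \tag{21}
$$

*Every minimizing pair $(p,r)$ satisfies, with $m=\lceil r/2\rceil$,*

$$
|m-\mu|\le\frac12+o(1),\qquad 1-p\sim\frac{T^{-1/(m+1)}}{4q}. \tag{22}
$$

*Proof.* Let $\nu=\sqrt{(\log T)/L}$, so that $\rho^\nu=e^{-\sqrt{L\log T}}$. Writing $m=\nu+x$, we have

$$
\theta_*=\rho^{\nu}\exp\Big(L\,\frac{(x+1)\nu}{\nu+x+1}\Big).
$$

If $x\to+\infty$ or $m=\infty$, then $a_*/\rho^\nu\to\infty$. If $x\to-\infty$, then $H_m/\rho^\nu\to\infty$. For bounded $x$ we have $H_m\sim\rho^{\nu+x}$ and $\rho a_*\sim\rho\theta_*/4\sim\rho^{\nu-x}/4$, so

$$
F_T\sim\rho^\nu\big(\rho^x+\tfrac14\rho^{-x}\big)=\rho^\nu\cosh\big(L(m-\mu)\big).
$$

Theorem 1 now gives (21) and the first part of (22).

A minimizing pair therefore falls under case (2) above, with $a_*$ of the same order as $F_T$. For each fixed $\eta>0$ and large $T$, (19) excludes $a\ge(1+\eta)a_*$, and (20) excludes $a<(1-\eta)a_*$. Hence $(1-p)q\sim a_*\sim\theta_*/4$. ∎

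The factor $\cosh(L\|\mu\|)$ oscillates between $1$ and $\cosh(L/2)$, because $m$ must be an integer. The least error decays more slowly than every power of $T$.

The square root comes from optimizing $p$ as well as $r$. To see this, hold $p\in(p_c,1)$ fixed. If $T\theta(a)^m\le1$, then $\bar h_T$ is bounded away from zero by (13). Otherwise $m=O(\log T)$, and (9), (11) and (13) show that $\bar h_T$ equals $\lambda^m+1/(T\theta(a)^m)$ up to a factor $(\log T)^{O(1)}$. These terms balance at $\theta(b)^m=1/T$. For such a fixed $p$, the best memory is therefore $r\sim2\log T/|\log\theta(b)|$.

## 7 Two kinds of herders

So far all herders have had the same memory. We now let each voter be, independently, an independent, a short herder with memory $r$, or a long herder with memory $R$. The three probabilities and the two memories are constant in time.

**Theorem 3.** *For fixed $1/2<q<1$, these parameters can be chosen as functions of $T$ so that the fraction of long herders tends to zero and the expected fraction of wrong votes among the first $T$ is at most*

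$$
\exp\Big(-(1-o(1))\sqrt{\tfrac12\log T\,\log\log T}\Big). \tag{23}
$$

The idea is to choose $R$ between two time scales. A correct majority among the short herders lasts long enough to convert the long herders, but a wrong majority does not. Once converted, the long herders act like additional independents who make no mistakes.

*Proof.* Throughout, $T$ is large. Let $m$ be the largest integer with $m^{m(m+1)}\le T$, and set

$$
K=\frac{m}{(\log m)^2},\qquad a=K^{-m},\qquad u=(K+1)a,\qquad v=(K+\rho)a,
$$

$$
r=2m-1,\qquad R=\big\lfloor(4v)^{-m}/10\big\rfloor .
$$

A voter is an independent with probability $a/q$, a long herder with probability $Ka$, and a short herder otherwise.

**(1) Conversion of the long herders**

Call a voter *unsafe* if he is a long herder or an independent who votes $0$. This has probability $v$.

In one trial we wait for $m$ consecutive independents who vote $1$, which takes mean time at most $ma^{-m}$. We then inspect the next $R$ voters. The trial succeeds if

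- none of the first $m-1$ inspected voters is unsafe,
- no $r$ consecutive inspected voters include $m$ unsafe ones, and
- at most $R/8$ inspected voters are unsafe.

By union bounds and Markov's inequality, it fails with probability at most $mv+R(4v)^m+8v\le1/2$.

In a successful trial the $m$ initial ones are followed by $m-1$ further ones. By induction, every short herder among the inspected voters sees a correct majority, so only unsafe voters can vote $0$.

Repeat the trials on fresh voters, and let $\sigma$ be the end of the first successful one. The last $R$ votes at time $\sigma$ contain at most $R/8$ zeros. Since $R\le a^{-m}$, Wald's identity gives

$$
E\sigma\le2(ma^{-m}+R)\le4ma^{-m}. \tag{24}
$$

**(2) Votes after the conversion**

Using the voters after $\sigma$, define a comparison sequence $Y$. It starts from a window of $r$ zeros, and every long herder in it votes $1$. This is the model of section 2 with $a$ replaced by $u$ and $\rho$ replaced by $\rho/(K+1)$. The bounds (8) and (11) hold for every $q\in(1/2,1)$ with the stated constants, so they apply to $Y$.

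By (8), the stationary error of $Y$ is at most $\rho a+K^{-m}(1-u)^{-m-1}\le3a$. By (11), the expected number of zeros among its first $n$ votes is at most

$$
3an+\tau',\qquad \tau'=130\,m^{5/2}\theta(u)^{-m}. \tag{25}
$$

Our choice of $K$ gives

$$
\frac R{\tau'}\sim\frac{(u/v)^m}{1300\,m^{5/2}}=\exp\big((1-\rho+o(1))(\log m)^2\big). \tag{26}
$$

This grows faster than every power of $m$, and hence faster than $\log T\sim m^2\log m$.

Take any $R$ consecutive votes of $Y$. Divide them into $J=\lfloor R/\ell\rfloor$ blocks of length $\ell=\lceil16\tau'\rceil$ and a remainder. Resetting the window to zeros at the start of each block can only add zeros, and it makes the blocks independent. By (25), each block then has an expected fraction of zeros at most $1/8$.

By Hoeffding's inequality, the average of these $J$ fractions exceeds $1/4$ with probability at most $e^{-J/32}$. By (26), this is at most $T^{-2}$. Hence, except on an event of probability at most $1/T$, every stretch of $R$ votes that begins among the first $T$ votes of $Y$ contains at most $R/4+\ell\le R/3$ zeros.

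Outside that event, induction shows that the true votes dominate $Y$ from time $\sigma$ to time $T$. Indeed, a long herder sees at most $R/8+R/3<R/2$ zeros and votes $1$, and the other voters preserve the domination by monotonicity.

The expected number of wrong votes is therefore at most

$$
E\sigma+1+3aT+\tau'\le3aT+6ma^{-m}\le4aT .
$$

Here we used (24), $\tau'\le R\le a^{-m}$, and $Ta^{m+1}\ge(m/K)^{m(m+1)}\ge6m$. Finally, $m^2\log m\sim\log T$ implies $\log m\sim\frac12\log\log T$, so

$$
\log(1/a)=m\log K\sim m\log m\sim\sqrt{\tfrac12\log T\,\log\log T}.
$$

This proves (23). ∎

## 8 Concluding Remarks

For digital herders with one memory length and $1/2<q<1$, we found the asymptotically least error for every $r$, together with the optimal $r$ and $p$. The optimal memory grows with the number of voters, but only like $\sqrt{\log T}$.

We can compare (1) with the numerical study in [4]. For $q=0.6$ and $T=10^4$, the formula gives the following values.

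| $r$ | 5 | 11 | 17 | 19 | 21 | 51 | $\infty$ |
|---|---|---|---|---|---|---|---|
| $F_T(r)$ | 0.246 | 0.129 | 0.100 | 0.099 | 0.101 | 0.154 | 0.333 |

The minimum is at $r=19$ and $r=20$, close to the reported $21$. This agreement is only indicative. Our theorems give no error bound at this $T$, and the further expansion in Theorem 2, which gives $\mu\approx6.5$, does not yet locate the minimum of $F_T$.

Theorem 3 is an upper bound, and we have not proved a matching lower bound. No mixture of memory lengths can have an error of smaller order than $T^{-1/2}$. Herders who vote before the first independent are wrong half of the time, so a fraction $\delta$ of independents gives an error of at least $\delta(1-q)+\frac1{2T}\sum_{t\le T}(1-\delta)^t$. We do not know whether some mixture attains a polynomially small error.

## Appendix A  Derivation of (8), (9) and (10)

Define

$$
g(y)=\sum_{j=0}^{m-1}\binom{m-1+j}{j}y^j=\frac{P(\mathrm{Bin}(2m-1,y)<m)}{(1-y)^m},
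$$

$$
\tilde g(y)=\sum_{j=0}^{m-1}\binom{m+j}{j}y^j=\frac{P(\mathrm{Bin}(2m,y)<m)}{(1-y)^{m+1}} .
$$

The second expressions follow by counting the successes before the $m$th or the $(m+1)$th failure. We have $1\le g\le\tilde g$ and $g(y)\le(1-y)^{-m}$. For $y\le1/2$ we also have $g(y)\ge\frac12(1-y)^{-m}$.

For $r=2m-1$ and $k<m$, (7) gives

$$
w(k)=(\rho a)^m a^k(1-a)^{m-1-k},\qquad w(r-k)=a^m(\rho a)^kb^{m-1-k}.
$$

For $r=2m$ these two expressions are multiplied by $1-c$ and $c$, respectively, and a tie has weight $w(m)=a^m(\rho a)^m$. Summing over all words, we obtain

$$
\frac H{1-H}=\rho^m\frac{N}{N'}. \tag{27}
$$

For odd $r$, $N=g(a)$ and $N'=g(\rho a)$. For even $r$,

$$
N=2(1-c)\tilde g(a)+\binom{2m}{m}a^m,\qquad N'=2c\,\tilde g(\rho a)+\binom{2m}{m}(\rho a)^m .
$$

We first show that $N\ge N'$. This is clear for odd $r$. For even $r$, put

$$
G(y)=(1-y)\tilde g(y)+\binom{2m}{m}y^m=\sum_{j=0}^{m}\binom{m-1+j}{j}y^j .
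$$

Since $2(1-c)=(1-a)+\rho a$ and $2c=(1-\rho a)+a$, we have

$$
N=G(a)+\rho a\,\tilde g(a),\qquad N'=G(\rho a)+a\,\tilde g(\rho a).
$$

Therefore

$$
N-N'=\sum_{j=1}^ma^j\left[\binom{m-1+j}{j}(1-\rho^j)+\binom{m-1+j}{j-1}(\rho-\rho^{j-1})\right].
$$

The bracket equals $(m-1)(1-\rho)$ for $j=1$, and both of its terms are nonnegative for $j\ge2$. Thus $N\ge N'$.

Next we use $c\ge1/2$ and $\sum_{j\ge0}\binom{m+j}{j}y^j=(1-y)^{-m-1}$. For both parities,

$$
g(a)\le N\le(1-a)^{-m-1},\qquad N'\ge g(\rho a)\ge\max\{1,\tfrac12b^{-m}\}.
$$

Moreover, $N'\le b^{-m}$ for odd $r$, and $N'\le2c\,b^{-m-1}\le2b^{-m}$ for even $r$.

Hence $1\le N/N'\le(1-a)^{-m-1}$, which gives (8). If $a\le1/2$, the ratio (27) lies between $\lambda^m/4$ and $4\lambda^m$, which gives (9). Finally, $\pi(11\cdots1)/(1-H)$ equals $b^{m-1}/N'$ for odd $r$ and $2c\,b^{m-1}/N'$ for even $r$. Both are at least $b^r$, which gives (10).

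## Appendix B  Derivation of (11)

Let $s=2m-1$. Consider a block of $2r$ consecutive voters with full windows, and number them $1,\dots,2r$. Put

$$
d_i=\mathbf 1\{U_{r+i}\le b\}-\xi_i,\qquad 1\le i\le s .
$$

Call the block *good* if

1. $\xi_1+\dots+\xi_s=m$,
2. $U_r\le1/2$ in the case that $r$ is even, and
3. $d_1+\dots+d_j\ge0$ for every $j\le s$.

A good block erases the past. If $r$ is even, voter $r$ sees at least $m$ ones, and he votes $1$ because $U_r\le1/2\le c$. For either parity, the first $r$ votes therefore contain at least $r-m+1>r/2$ ones. By induction on $j=1,\dots,r$, voter $r+j$ sees at least

$$
r-m+1+d_1+\dots+d_{j-1}>r/2
$$

ones, and so he votes $\mathbf 1\{U_{r+j}\le b\}$. The window at the end of the block does not depend on the window at its beginning.

We now bound the probability of a good block. Since $\binom{2m}{m}\ge4^m/(2\sqrt m)$, condition 1 has probability

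$$
\binom{2m-1}{m}a^m(1-a)^{m-1}\ge\frac{\theta(a)^m}{4\sqrt m}.
$$

Condition 2 is independent of the other two and has probability at least $1/2$.

Given condition 1, the variables $d_i$ are exchangeable. Their sum is distributed as $\mathrm{Bin}(s,b)-m$, so it is nonnegative with probability at least $1/2$. A sequence with nonnegative sum has a cyclic shift whose partial sums are all nonnegative: start just after the smallest partial sum. This is the argument of the cycle lemma [11]. Condition 3 therefore has conditional probability at least $1/(2s)$, and a block is good with probability at least $\theta(a)^m/(32m^{3/2})$.

Run the given sequence and a stationary copy on the same $U_t$. Skip the first $r$ voters and divide the rest into blocks of length $2r$. These blocks are good independently, and the two copies agree after the first good one. The expected number of times at which their values of $h_t$ differ is thus at most

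$$
r+2r\cdot32\,m^{3/2}\theta(a)^{-m}\le130\,m^{5/2}\theta(a)^{-m}.
$$

This proves (11), both for the empty initial history and for any initial window.
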